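# A Stein Phenomenon for the False Discovery Rate: Multiple Decision Functions That Dominate the Benjamini–Hochberg Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns $M$ simultaneous tests of point null hypotheses based on independent statistics. A procedure is judged by two risks, its false discovery rate (FDR) and its missed discovery rate (MDR). For one-sided or two-sided tests of normal means with known variance, the Benjamini–Hochberg (BH) procedure is shown to be admissible for this pair of risks if and only if $M\le2$. For $M\ge3$ there is a procedure whose FDR never exceeds that of BH and whose power is strictly greater whenever some null hypothesis is false. The same improvement exists for two-sided $t$ tests and for $\chi^2$ and $F$ tests.

For two-sided normal tests we also construct a randomized empirical Bayes procedure that dominates BH at every mean vector, for every $M\ge3$. Suppose the means are drawn independently from a prior with null probability in $(0,1)$. Then, as $M\to\infty$, this procedure attains the smallest MDR available to a Bayesian who knows the prior and is held to the FDR of BH. The gain in power need not vanish. Some regularity of the model is necessary: over all nonincreasing $p$-value densities, BH is a unique Bayes rule and is admissible.

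**Keywords**: Admissibility, Compound decision function, Empirical Bayes, False discovery rate, Missed discovery rate, Multiple testing, Stein phenomenon.

## 1. Introduction

A high-throughput experiment usually ends with one binary decision for each of $M$ genes. The analyst chooses an action $\mathbf a\in\{0,1\}^M$, where $a_m=1$ declares a discovery, and the correct action $\boldsymbol\theta\in\{0,1\}^M$ is unknown. The standard choice is the BH procedure of Benjamini and Hochberg (1995). Its performance is usually reported through its FDR and its average power, which is one minus its MDR.

Wu and Peña (2011) treated these two quantities as risks and derived the Bayes multiple decision function (BMDF) for their cost-weighted sum. In their simulations, BH and the BMDF with a partly estimated prior had nearly identical risk curves. They closed by asking whether empirical Bayes procedures and BH are in some sense equivalent. A more basic question lies behind theirs. Can a procedure learn from the ensemble of tests and be better than BH in *both* risks, whatever the truth may be? For estimating normal means, the corresponding question was answered by Stein (1956) and James and Stein (1961).

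The closest earlier work is that of Cohen and Sackrowitz (2005). They proved that step-up procedures are inadmissible when the two risks are the expected *numbers* of false rejections and false acceptances. Cohen and Sackrowitz (2007) extended this to further models and to certain linear combinations of risks that have the FDR as one term. In a linear combination one term may pay for the other, so those results do not give domination in the pair (FDR, MDR).

Another line of work treats $\mathrm{FDR}\le\alpha$ as a constraint. With $M_0$ true nulls, BH has FDR equal to $\alpha M_0/M$. Solari and Goeman (2017) and Goeman (2026) enlarge its rejection set by using the gap between this value and $\alpha$. See also Rosset et al. (2022) and, for e-values, Sun and Wang (2026). We allow no such increase of the FDR.

Asymptotically, BH has optimality properties under sparsity (Bogdan et al. 2011; Abraham, Castillo and Roquain 2024). With a fixed fraction of signals it can be beaten (Sun and Cai 2007; Heller and Rosset 2021). Nie and Wu (2023) found the limiting optimal trade-off in the two-group model and a data-driven rule that approaches it. These results do not guarantee an improvement on BH at each parameter value for a fixed $M$.

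Our contributions, all for independent statistics and point nulls, are as follows.

1. If $M\ge3$ and the likelihood ratios are monotone and are power series with nonnegative coefficients, then BH is inadmissible for (FDR, MDR) at every level (Theorem 1). This covers normal, two-sided $t$, $\chi^2$ and $F$ tests.
2. For normal means with $M\le2$, BH is admissible (Theorem 2). The critical dimension is thus the same as Stein's.
3. For two-sided normal tests, one procedure dominates BH exactly for every $M\ge3$ and is also asymptotically optimal, at the FDR of BH, under every i.i.d. prior with null probability in $(0,1)$ (Theorem 3).

Section 2 introduces the decision problem and the models. Section 3 settles the admissibility of BH, and Section 4 constructs the empirical Bayes procedure. Section 5 considers frailty-induced dependence, Section 6 illustrates the size of the gain, and Section 7 contains concluding remarks.

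## 2. Decision-Theoretic Elements

### 2.1 Multiple Testing Problem

Let $Y_1,\dots,Y_M$ be independent real statistics. If $\theta_m=0$, then $Y_m$ has a known atomless distribution $P_0$. If $\theta_m=1$, it has some distribution from a given family of alternatives. Put $M_1=\sum_m\theta_m$ and $M_0=M-M_1$.

Fix $\alpha\in(0,1)$. The $p$-values are $p_m=P_0([Y_m,\infty))$, and the critical values $c_1>\dots>c_M$ satisfy $P_0([c_k,\infty))=\alpha k/M$. The rule $\delta^{BH}$ rejects the hypotheses with $p_m\le\alpha R/M$, where
$$R=\max\{k\le M:\#\{m:p_m\le\alpha k/M\}\ge k\}.$$
Decision functions may be randomized.

### 2.2 Loss Functions and Admissibility

Write $|\mathbf a|=\sum_ma_m$ and $u_m(\mathbf a)=a_m/(|\mathbf a|\vee1)$. For a decision function $\delta$ define
$$\mathrm{FDR}(\delta)=E\sum_{\theta_m=0}u_m(\delta),\qquad \mathrm{TD}(\delta)=E\sum_{\theta_m=1}\delta_m,\qquad \mathrm{MDR}(\delta)=\frac{M_1-\mathrm{TD}(\delta)}{M_1\vee1}.$$
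We say that $\delta$ *dominates* $\delta'$ if neither its FDR nor its MDR is larger at any distribution in the model, and one of them is smaller somewhere. A rule that is not dominated is *admissible*.

We shall use the standard identity
$$E[u_m(\delta^{BH})\mid p_j,\ j\ne m]=\alpha/M\qquad\text{when }\theta_m=0.\tag{1}$$
To see it, let $k$ be the number of rejections when $p_m$ is replaced by zero. Then $m$ is rejected exactly when $p_m\le\alpha k/M$, and in that case $R=k$.

### 2.3 Some Concrete Situations

**Condition (A).** $P_0$ has a positive continuous density on an open interval $J\subset(0,\infty)$ that contains $c_1,\dots,c_M$. Every alternative has a nondecreasing likelihood ratio $\ell$ with respect to $P_0$. On $J$ we have $\ell(y)=\sum_{n\ge0}b_ny^n$, with all $b_n\ge0$ and $b_n>0$ for some $n\ge1$.

In the *two-sided normal model*, $X_m\sim N(\mu_m,1)$, $\theta_m=I(\mu_m\neq0)$ and $Y_m=|X_m|$. Decision functions may use the signs of the $X_m$. Condition (A) holds with
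$$\ell_\mu(y)=e^{-\mu^2/2}\cosh(\mu y).$$
In the *one-sided normal model*, $\mu_m\ge0$, and (A) holds with $Y_m$ equal to $X_m$ plus a large constant.

By their Poisson mixture representations, (A) also holds for noncentral $\chi^2$ and noncentral beta statistics. The latter cover $F$ tests and two-sided $t$ tests. Finally, it holds for the total of exponential lifetimes when a hazard $\lambda_0$ is tested against $\lambda<\lambda_0$, since then $\ell(y)\propto e^{(\lambda_0-\lambda)y}$.

Below, $C$ denotes a constant that depends only on $\alpha$ and may change from line to line.

## 3. Admissibility of the BH Decision Function

### 3.1 An Improvement on Three Coordinates

Consider a rule that rejects $\{1,2\}$ or $\{1,3\}$ with probability $1/2$ each. Replace it by a rule that rejects $\{1\}$ with probability $1/4$ and $\{1,2,3\}$ with probability $3/4$. The expectation of $(u_1,u_2,u_3)$ stays at $(1/2,1/4,1/4)$, so the FDR is unchanged. The rejection probabilities rise from $(1,1/2,1/2)$ to $(1,3/4,3/4)$.

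BH takes the actions $\{1,2\}$ and $\{1,3\}$ in separated parts of the sample space, so this exchange is not directly available. The following lemma lets us imitate a change of action at one point by changes at other points. Its proof uses the Blaschke product estimate of Müntz approximation theory (Newman 1974).

**Lemma 1.** *Let $h,g>0$ with $g/h\le\Lambda$, and let $0<\varepsilon<1/2$. There are finitely many points $v_j\in[h/2,h)$ and real weights $w_j$ such that $\sum w_j=1$ and*
$$\Big|\sum_jw_je^{tv_j}-e^{-tg}\Big|\le\varepsilon e^{th}\qquad\text{for all }t\ge0.$$
*Moreover $\sum|w_j|\le\varepsilon^{-C_\Lambda}$, where $C_\Lambda$ depends only on $\Lambda$.*

**Proof:** Put $d=\lceil4(1+\Lambda)\log(2/\varepsilon)\rceil$, $s_0=h+g$, and $s_j=jh/(2d)$ for $1\le j\le d$. Let $\Pi(s)=\prod_{j=1}^d(s-s_j)/(s+s_j)$. In the right half-plane the function
$$e^{-ts}\,\frac{\Pi(s_0)}{\Pi(s)}\,\frac{2s_0}{s^2-s_0^2}$$
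is $O(|s|^{-2})$ at infinity. Its residues are $e^{-ts_0}$ at $s_0$ and $-w_je^{-ts_j}$ at $s_j$, where
$$w_j=\frac{2s_0\Pi(s_0)}{\Pi'(s_j)(s_0^2-s_j^2)}.$$
Since $|\Pi|=1$ on the imaginary axis, integration along that axis gives
$$\Big|e^{-ts_0}-\sum_jw_je^{-ts_j}\Big|\le\Pi(s_0)\le\exp\Big(-\sum_{j\ge1}s_j/s_0\Big)\le\varepsilon/2.$$
Add $1-\sum w_j$ to $w_1$. By the case $t=0$, this raises the error bound to at most $\varepsilon$. Now multiply by $e^{th}$ and set $v_j=h-s_j$.

For the size of the weights, note that
$$\frac1{|\Pi'(s_j)|}=s_j\frac{(d+j)!}{j!\,j!\,(d-j)!}\le9^ds_j$$
and $s_j\le s_0/2$. Hence $\sum|w_j|\le2d\,9^d+1$. $\square$

Fix an integer $r\ge0$, which will count the rejections made among the other hypotheses. Fix $\gamma_1>\gamma_2>\gamma_3$ in $J$, and let $\chi^0(Y)\subset\{1,2,3\}$ be the rejection set of the step-up rule on $Y=(Y_1,Y_2,Y_3)$ with these critical values. For $A\subset\{1,2,3\}$, put $u_i(A)=1/(r+|A|)$ if $i\in A$ and $u_i(A)=0$ otherwise.

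For another rule $\chi$ and $n\in\{0,1,\dots\}^3$, define
$$U_i(n)=E_0\big[Y^n\{u_i(\chi)-u_i(\chi^0)\}\big],\qquad D_i(n)=E_0\big[Y^n\{I(i\in\chi)-I(i\in\chi^0)\}\big].$$
Here $Y^n=\prod Y_i^{n_i}$, and $E_0$ is expectation under three nulls. We write $|n|=\sum n_i$.

**Lemma 2.** *There are a number $\sigma>0$ and a nonrandomized rule $\chi$, equal to $\chi^0$ outside a compact subset of $(J\cap(\gamma_3/2,\infty))^3$, such that:*

(a) *$U_i(n)<0$ if $n\ne0$ and $n_i=0$;*

(b) *$\sum_{i\in N}U_i(n)>0$ if $n\neq0$ and $N\supset\operatorname{supp}n$;*

(c) *$\sum_{i\in N}D_i(n)\ge\sigma\gamma_3^{|n|}$ if $N\neq\emptyset$ and $N\supset\operatorname{supp}n$.*

*The rule can be chosen so that all $U_i(0)=0$ (the neutral version), or so that all $U_i(0)\le-\sigma$ (the conservative version). In the two-sided normal model with $\gamma_i=c_{r+i}$ and $r\le M-3$, one can take $\sigma\ge M^{-C}$.*

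**Proof:** *Step 1: the moves.* Use the coordinates $z_i=\log(y_i/\gamma_2)$. Set
$$h=\min\Big\{1,\tfrac1{10}\log\tfrac{\gamma_1}{\gamma_2}\Big\},\quad g=\log\tfrac{\gamma_2}{\gamma_3},\quad k=r+2,$$
$$\kappa=1-e^{-h},\quad\beta=\frac{e^{-6-2g/h}}{12k},\quad\varepsilon=\frac{\beta\kappa}{24}.$$
Take $\omega=0$ for the neutral version and $\omega=\kappa/12$ for the conservative version. Obtain $v_j,w_j$ from Lemma 1. Consider the following moves.

| Row | Point $z$ | Change of action | Mass |
|---|---|---|---|
| 1 | $(10h,0,-g)$ | $\emptyset\to\{1\}$ | $(k-1)\beta$ |
| 2 | $(3h,3h,-g)$ | $\{1,2\}\to\emptyset$ | $(1+\omega)k\beta/2$ |
| 3 | $(0,-g,-g)$ | $\emptyset\to\{1\}$ | $(k-1)/2$ |
| 4 | $(0,-g,-g)$ | $\emptyset\to\{1,2,3\}$ | $(k+1)/2$ |
| 5 | $(0,v_j,-g)$, for $w_j>0$ | $\{1,2\}\to\emptyset$ | $kw_j$ |
| 6 | $(0,v_j,-g)$, for $w_j<0$ | $\emptyset\to\{1,2\}$ | $-kw_j$ |

Each move is used in six copies, one for each permutation of the coordinates. Let $S$ be the total mass. Let $U_i^*(n)$ be the sum, over all moves, of the mass times $e^{n\cdot z}$ times the change in $u_i$. Define $D_i^*(n)$ in the same way from the change in $I(i\in A)$.

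When $\omega=0$, rows 1 and 2 contribute to $U_i^*$ the amount
$$V_i=\beta\sum_{(j,l)}e^{-gn_l}\big(e^{10hn_i}-e^{3h(n_i+n_j)}\big),$$
where $(j,l)$ runs over the two orderings of the other indices.

Suppose rows 5 and 6 were replaced by a single fictitious move $\{1,2\}\to\emptyset$ of mass $k$ at $(0,-g,-g)$. Add this move, rows 3 and 4, and their copies with indices 2 and 3 exchanged. The mass-weighted change is $(0,0,0)$ for $u$ and $(0,1,1)$ for the rejection indicators. Rows 3 to 6 would therefore contribute zero to each $U_i^*$ and at least $e^{-g|n|}$ to each $D_i^*$.

By Lemma 1, the error of this replacement in the unpermuted copy is at most $\varepsilon e^{hn_2-gn_3}$ in each of $U_1^*,U_2^*$. It is at most $k$ times this amount in each of $D_1^*,D_2^*$. There is no error in the third coordinate, and none at $n=0$. In particular
$$U_i^*(0)=-2\beta\omega.\tag{2}$$

*Step 2: the three inequalities for the starred sums.* For (a), let $n_i=0$, $n_j\ge n_l$ and $n_j\ge1$. Put $Q=e^{-gn_l}$. Then $V_i\le-\beta\kappa Qe^{3hn_j}$, and the replacement errors total at most $4\varepsilon Qe^{hn_j}$. A positive $\omega$ only lowers $U_i^*$. Thus
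$$-U_i^*(n)\ge\tfrac12\beta\kappa Qe^{3hn_j}.\tag{3}$$
The negative terms in the sum $-U_i^*(n)$ come from rows 1, 3, 4 and 6. Their total size is at most $SQe^{hn_j}$. Note also that $2n_j\ge|n|$.

For (b) and (c), put $s=|n|-\min_in_i$ and $Q=e^{-g\min_in_i}$, so that $2s\ge|n|$. Every point in rows 2 to 6 satisfies $e^{n\cdot z}\le Qe^{3hs}$. Since $V_i\le0$ when $n_i=0$, the arithmetic–geometric mean inequality gives
$$\sum_{i\in N}V_i\ge\sum_{i=1}^3V_i=\beta\sum_{l=1}^3e^{-gn_l}\big(e^{10hn_i}+e^{10hn_j}-2e^{3h(n_i+n_j)}\big)\ge2\beta Q(e^{5hs}-e^{3hs}).$$
In the middle sum, $i$ and $j$ are the indices other than $l$. For $n\ne0$ the right side is at least $2\beta\kappa Qe^{5hs}$. The $\omega$ term and the replacement errors cost at most $(6\omega\beta+12\varepsilon)Qe^{3hs}$. Hence
$$\sum_{i\in N}U_i^*(n)\ge\beta\kappa Qe^{5hs}.\tag{4}$$

In (c), the set $N$ contains an index at which $n$ is largest. Row 1 therefore contributes at least $\frac12k\beta Qe^{5hs}$ to $\sum_{i\in N}D_i^*$. Row 2 and the replacement errors cost at most $12k\beta Qe^{3hs}$. If $hs\le2$, this cost is covered by the contribution $e^{-g|n|}=Qe^{-gs}$, by the choice of $\beta$. If $hs>2$, the cost is at most $\frac14k\beta Qe^{5hs}$, because $e^4>48$. In both cases
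$$\sum_{i\in N}D_i^*(n)\ge\tfrac12\beta Qe^{5hs}.\tag{5}$$
In (4) and (5) the negative terms have total size at most $3SQe^{3hs}$.

Write the left side of (3), (4) or (5) as $\Sigma_+-\Sigma_-$, separating its positive and negative terms. With $\zeta=\beta\kappa/(6S)<1$, we have shown in each case that
$$\Sigma_+-\Sigma_-\ge\zeta e^{h|n|}\Sigma_-.\tag{6}$$

*Step 3: from points to sets.* Let $\tau=\zeta h/4$. To each move attach the cube $\prod_i(z_i-\tau,z_i)$, except that in row 5 the first side is $(0,\tau)$. The cubes are permuted along with the moves. Decrease $\tau$, if necessary, so that their closures lie in $J^3$ on the original scale. On each cube, $\chi^0$ takes the initial action of the corresponding move.

Let $\xi$ be the smallest null probability of a cube, divided by $S$. Since $P_0$ is atomless, we can choose disjoint Borel subsets of the cubes, one for each move, with null probability $\xi$ times the mass. Define $\chi$ by making each move on its set.

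Then $U_i(n)/(\xi\gamma_2^{|n|})$ and $D_i(n)/(\xi\gamma_2^{|n|})$ are the starred sums with each term multiplied by a factor in $[e^{-\tau|n|},e^{\tau|n|}]$. Since $e^{2\tau|n|}\le1+\frac\zeta2e^{h|n|}$, inequality (6) gives
$$e^{-\tau|n|}\Sigma_+-e^{\tau|n|}\Sigma_-\ge\tfrac12e^{-\tau|n|}(\Sigma_+-\Sigma_-).$$
Thus (3) and (4) imply (a) and (b). Inequality (5) implies $\sum_{i\in N}D_i(n)\ge\frac14\xi\beta\gamma_3^{|n|}$. By (2), $U_i(0)=-2\xi\beta\omega$. So $\sigma=\xi\beta\kappa/6$ serves for both versions.

*Step 4: the size of $\sigma$.* In the two-sided normal model $J=(0,\infty)$. Let $\varphi$ be the standard normal density, and let $x(p)$ be the critical value for the $p$-value $p$. Then $-(\log x)'(p)=1/(2x\varphi(x))$. By Mills' ratio, $x\varphi(x)$ is of order $p\log(e/p)$ on $(0,\alpha]$. Hence $\log(c_j/c_{j+1})$ is of order $1/(j\log(eM/j))$, uniformly in $j<M$.

It follows that $g/h\le C$ and $h\ge M^{-C}$. Therefore $\beta,\kappa,\varepsilon\ge M^{-C}$, Lemma 1 gives $S\le M^C$, and $\tau\ge M^{-C}$. The null density of $\log Y$ is at least $M^{-C}$ when $Y\in[c_M/2,c_1]$. So $\xi$ and $\sigma$ are at least $M^{-C}$. $\square$

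### 3.2 Three or More Hypotheses

For an ordered triple $T$ of distinct indices, let
$$N_T(k)=\#\{m\notin T:p_m\le\alpha k/M\},\qquad K_T=\max\{k\le M:N_T(k)+3\ge k\},\qquad r=K_T-3.$$
Thus $K_T$ is the number of BH rejections when the $p$-values in $T$ are replaced by zero. By maximality, $N_T(K_T)=r$.

Call $T$ *isolated* if also $N_T(r)=r$. This event depends only on the data outside $T$. On it, BH rejects these $r$ hypotheses outside $T$ and no others. It acts on $T$ as the step-up rule with critical values $c_{r+1},c_{r+2},c_{r+3}$.

**Lemma 3.** *If the statistics are independent with nondecreasing likelihood ratios, then $P(T\text{ is isolated}\mid K_T)\ge e^{-3}$.*

**Proof:** The event $\{K_T=k\}$ is determined by the values $p_m\vee(\alpha k/M)$, $m\notin T$. Given these values, the $k-3$ $p$-values below $\alpha k/M$ are independent. Their distribution functions are concave, so each lies below $\alpha(k-3)/M$ with probability at least $1-3/k$. Finally, $(1-3/k)^{k-3}\ge e^{-3}$. $\square$

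Let $\delta^T$ agree with BH, except that when $T$ is isolated it uses on $T$ the rule $\chi$ of Lemma 2 with $\gamma_i=c_{r+i}$. Let $\delta^\circ$ use BH with probability $1-1/M$, and otherwise use $\delta^T$ for a uniformly chosen ordered triple $T$.

**Theorem 1.** *Assume Condition (A) and $M\ge3$, and use the neutral version of $\chi$. At every distribution in the model,*
$$\mathrm{FDR}(\delta^\circ)\le\mathrm{FDR}(\delta^{BH}),\qquad\mathrm{MDR}(\delta^\circ)\le\mathrm{MDR}(\delta^{BH}).$$
*The first inequality is strict when $0<M_1<M$, and the second is strict when $M_1>0$. Each nonrandomized rule $\delta^T$ also dominates BH.*

**Proof:** Condition on the data outside $T$, and suppose that $T$ is isolated. Let $N$ be the set of non-nulls in $T$. Let $\rho$ be the proportion of true nulls among the $r$ outside rejections, with $\rho=0$ if $r=0$. If $A\subset T$ is also rejected, the false discovery proportion is
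$$\rho+(1-\rho)\sum_{i\in T\setminus N}u_i(A)-\rho\sum_{i\in N}u_i(A).$$
On $J^3$ the joint likelihood ratio of the triple is $\sum_nb_ny^n$. Here $b_n\ge0$, and $b_n=0$ unless $\operatorname{supp}n\subset N$. In passing from BH to $\delta^T$, the conditional changes in FDR and TD are therefore
$$\sum_nb_n\Big\{(1-\rho)\sum_{i\in T\setminus N}U_i(n)-\rho\sum_{i\in N}U_i(n)\Big\}\qquad\text{and}\qquad\sum_nb_n\sum_{i\in N}D_i(n).\tag{7}$$
By Lemma 2, the first is nonpositive, and it is negative when $\emptyset\ne N\ne T$. The second is zero when $N=\emptyset$ and positive otherwise. Isolation has positive probability by Lemma 3. Averaging over the outside data, and then over $T$, proves the claims. $\square$

The same argument applies to other procedures.

**Corollary 1.** *In the two-sided normal model with $M\ge3$, every step-up procedure with critical values $\infty>c_1>c_2>c_3\ge\dots\ge c_M>0$ is inadmissible. So is the adaptive BH procedure of Storey, Taylor and Siegmund (2004) with tuning parameter $\lambda\in(0,1)$, provided that $3\alpha(1-\lambda)<\lambda(M-2)$.*

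**Proof:** Apply the neutral version of Lemma 2 and (7), with $r=0$, to one fixed triple. For a step-up procedure, make the modification only when all other statistics are below $c_M$.

For the adaptive procedure, make it only when all other $p$-values exceed $\lambda$, and let $J$ be the range of statistics with $p<\lambda$. On $J^3$ the estimate of $M_0$ is $(M-2)/(1-\lambda)$. The procedure is then step-up on the triple, with $p$-value cutoffs $j\alpha(1-\lambda)/(M-2)$ for $j=1,2,3$. $\square$

### 3.3 One or Two Hypotheses

**Theorem 2.** *In the one-sided and two-sided normal models, BH is admissible if and only if $M\le2$.*

**Proof:** By Theorem 1 it remains to treat $M\le2$. Let $\delta$ have both risks at most those of BH everywhere. We show that $\delta=\delta^{BH}$ almost everywhere.

In the two-sided model, averaging $\delta$ over sign changes of the data preserves the risk inequalities. If the average equals the nonrandomized rule BH, then so does $\delta$. We may therefore assume that $\delta$ depends only on $Y$. For $M=1$ the claim is then the Neyman–Pearson lemma.

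Let $M=2$, and write $\ell_t$ for the likelihood ratio at mean $t>0$. We begin with a half-space argument in the manner of Birnbaum (1955). Put
$$V(\mathbf a,y)=\ell_1(y_2)|\mathbf a|-2\ell_1(c_2)u_2(\mathbf a),\qquad H(y)=E[V(\delta,y)\mid y]-V(\delta^{BH},y).$$
The MDR inequality at $\mu=(t,1)$ and the FDR inequality at $\mu=(t,0)$ give $E_0[\ell_t(Y_1)H(Y)]\ge0$ for all $t>0$.

The unique maximizer of $V$ is $(1,0)$ for $y_2<c_2$ and $(1,1)$ for $y_2>c_2$. When $y_1>c_1$ this is the BH action, so $H\le0$ there. Also $\ell_t(y)/\ell_t(c_1)$ is at most one for $y\le c_1$, and it tends to infinity with $t$ for $y>c_1$. Hence $H=0$, and so $\delta=\delta^{BH}$, almost everywhere on $\{y_1>c_1\}$. The same holds on $\{y_2>c_1\}$.

On the remaining set $\mathcal R=\{y_1,y_2\le c_1\}$, BH takes the action $(1,1)$ on $[c_2,c_1]^2$ and $(0,0)$ elsewhere. The MDR inequality at $(t,t)$ with $t\downarrow0$ gives $E_0|\delta|\ge E_0|\delta^{BH}|$. The FDR inequality at the origin says that, under the global null, $\delta$ is no more likely than BH to reject something. Since
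$$I(|\mathbf a|=1)=2I(\mathbf a\neq0)-|\mathbf a|,$$
it follows that $\delta$ also uses only $(0,0)$ and $(1,1)$ on $\mathcal R$.

Let $\Delta(y)$ be the probability of $(1,1)$ under $\delta$ minus that under BH. At $\mu=(t,0)$ the change in TD is $E_0[\ell_t(Y_1)\Delta(Y)]$, and the change in FDR is half of this. Both must vanish for every $t>0$. By completeness, $E_0[\Delta\mid Y_1]=0$.

On $\{y_1<c_2\}$ we have $\Delta\ge0$, so $\Delta=0$ there. By symmetry $\Delta=0$ on $\{y_2<c_2\}$. Elsewhere $\Delta\le0$, so $\Delta=0$ almost everywhere. $\square$

### 3.4 BH as a Bayes Rule in a Nonparametric Model

Monotone likelihood ratios alone would not suffice in Theorem 1.

**Proposition 1.** *Let the $p$-values be independent, uniform under the null, and have arbitrary nonincreasing densities under the alternative. Let the loss satisfy $L(\boldsymbol\theta,\boldsymbol\theta)=0<L(\mathbf a,\boldsymbol\theta)<\infty$ for $\mathbf a\ne\boldsymbol\theta$. Then, for every $M$, BH is the almost everywhere unique BMDF for some finitely supported prior. In particular, BH is admissible for (FDR, MDR) in this model.*

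**Proof:** Choose the set $A$ of non-nulls with prior weight proportional to $(K\alpha|A|/M)^{|A|}$, where $0^0=1$. Given $A$, let $p_m$ be uniform on $[0,\alpha|A|/M]$ for $m\in A$. The posterior weight of $A$ is proportional to
$$K^{|A|}\,I(p_m\le\alpha|A|/M\text{ for all }m\in A).$$
The BH rejection set is the unique largest set for which the indicator equals one. Its posterior probability is therefore at least $1-2^M/K$ for all data. For large $K$ it is the unique Bayes action.

The marginal density of the data is positive, so every Bayes rule equals BH almost everywhere. For the last claim, take $L$ to be the sum of the false and missed discovery proportions. $\square$

## 4. An Empirical Bayes Multiple Decision Function

This section concerns the two-sided normal model with $M\ge3$. From now on $\delta^\circ$ is built from the *conservative* version of $\chi$.

The advantage of $\delta^\circ$ over BH is small, but its dependence on $M$ is only polynomial. We use it to pay for the much rarer event that an estimate of the prior is misleading.

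### 4.1 Margins Over BH

**Lemma 4.** *For every $\mu\in\mathbb R^M$ and every triple $T$,*
$$\mathrm{FDR}(\delta^{BH})-\mathrm{FDR}(\delta^\circ)\ge M^{-C}e^{-\|\mu_T\|^2/2}\qquad\text{if }M_0\ge1,\tag{8}$$
$$\mathrm{TD}(\delta^\circ)-\mathrm{TD}(\delta^{BH})\ge M^{-C}E\prod_{m\in T}\ell_{\mu_m}(c_{K_T})\ge M^{-C}e^{-\|\mu_T\|^2/2}\qquad\text{if }\mu_T\neq0.\tag{9}$$

**Proof:** Each triple is used with probability at least $M^{-4}$. So (9) follows from (7), Lemma 2(c) and Lemma 3.

For (8), use the Poisson mixture form of $\ell_\mu$. There are independent variables $n_m$, with $n_m/2$ Poisson of mean $\mu_m^2/2$, given which the $Y_m$ are independent with likelihood ratios proportional to $y^{n_m}$. Condition on $n=(n_1,\dots,n_M)$. Let $\Delta(n)$ be the change in FDR from BH to $\delta^\circ$ when exactly the indices with $n_m=0$ are counted as null.

By (7) and Lemma 2, every triple contributes a nonpositive amount to $\Delta(n)$. By symmetry, the change in $E[u_m\mid n]$ is the same for all $m$ with $n_m=0$, and these indices include the true nulls. The actual conditional change in FDR is therefore at most $\Delta(n)/M\le0$.

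With probability $e^{-\|\mu_T\|^2/2}$ we have $n_T=0$. In that case
$$\Delta(n)\le-M^{-C}E[(1-\rho)I(T\text{ isolated})\mid n].$$
It suffices to bound this expectation below by $(1-\alpha)e^{-3}M^{-2}$.

Suppose first that some $n_j>0$. Condition also on the unordered values outside $T$, which determine isolation. Exchanging two coordinates shows that $j$ is at least as likely to carry the largest of these values as any given index with $n_m=0$. So with probability at least $1/M$ the largest belongs to an index with positive $n$. In that case $1-\rho\ge1/M$, and Lemma 3 gives the bound.

Suppose next that $n=0$. With probability at least $e^{-3}$, all $p$-values outside $T$ exceed $3\alpha/M$. Given this, the values $(Mp_m-3\alpha)/(M-3\alpha)$ are independent and uniform. The event $K_T>3$ requires that BH at level $\alpha$ reject one of these $M-3$ values, which has probability at most $\alpha$ by (1). When $K_T=3$, the triple is isolated and $\rho=0$. $\square$

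### 4.2 The Procedure

Let $\Phi$ denote the standard normal measure. For a measure $G$ on $\mathbb R$ put
$$F_G=G*\Phi,\qquad H_G=F_G-G(\{0\})\Phi.$$
Thus $H_G$ is the non-null part of the mixture $F_G$. Let $B_t$ be the set of $x$ with two-sided $p$-value at most $t$, and define
$$t_G(\eta)=\max\{t\in[0,1]:t\le\alpha(F_G(B_t)+\eta)\}.$$
We use the quantities
$$\eta=M^{-1/8},\qquad L=M^{1/4},\qquad\Gamma=\lceil2/(1-\alpha)\rceil,\qquad e_G=\Gamma\{F_G(|x|>L)+2\eta\}.$$

The prior is learned only from a window $W=(-x_M,x_M)$ in which nothing is ever rejected. Learning from $p$-values that cannot be rejected is the device of Storey, Taylor and Siegmund (2004) and Ignatiadis and Huber (2021).

Divide $W$ into $M$ equal cells, and let $\hat F$ be the empirical distribution of the $X_m$. Let $\mathcal C$ be the set of probability measures $G$ such that $|\hat F(I)-F_G(I)|\le\eta$ for every union $I$ of consecutive cells. For large $M$, any $G,G'\in\mathcal C$ satisfy $|F_G(I)-F_{G'}(I)|\le3\eta$ for all intervals $I\subset W$.

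To choose $x_M$, metrize the compact space of sub-probability measures with the vague topology. For a bounded interval $I$, the map $G\mapsto F_G(I)$ is continuous. The restriction of $F_G$ to any fixed window determines $G$, because its density is analytic. By compactness, for each fixed window the diameter of $\mathcal C$ has a deterministic bound that tends to zero with $\eta$. We let $x_M\to0$ so slowly that such a bound still tends to zero and $Mx_M\to\infty$.

A *region* is the complement of $W\cup I$, where $I$ is an interval, possibly empty or unbounded. A *plan* is a finitely supported probability measure $\lambda$ on regions. A plan is *certified* if, for every $G\in\mathcal C$, all its regions have $F_G(B)>\eta$ and
$$\int\frac{\Phi(B)+e_G}{F_G(B)-\eta}\,\lambda(dB)\le\alpha-\eta,\tag{10}$$
$$\int H_G(B)\,\lambda(dB)\ge H_G(B_{t_G(\eta)})+3\eta.\tag{11}$$

**Algorithm 1 (The decision function $\delta^*$).** Fix an integer $M_*$.

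1. Use $\delta^\circ$ if $M<M_*$, if fewer than ten observations lie in $W$, if $\mathcal C$ is empty, or if no plan is certified.
2. Otherwise choose a certified plan whose value $\inf_{G\in\mathcal C}\int H_G\,d\lambda$ is within $1/M$ of the supremum over certified plans. Make this choice a fixed function of the cell counts.
3. Draw $B$ from the plan, and put $\hat k=\min\{M,\Gamma(\#\{m:|X_m|>L\}+3)\}$. Reject hypothesis $m$ if $X_m\in B$ or $|X_m|\ge c_{\hat k}$.

The cell counts take finitely many values, so $\delta^*$ is measurable.

### 4.3 Exact Domination and Asymptotic Optimality

Let the means be i.i.d. from $G$, and put $\pi_0=G(\{0\})$. Write $\mathrm{FDR}_G$ and $\mathrm{MDR}_G$ for the Bayes risks. By (1), $\mathrm{FDR}_G(\delta^{BH})=\pi_0\alpha$. The benchmark is
$$\mathrm{MDR}^{\rm opt}_M(G)=\inf\{\mathrm{MDR}_G(\delta):\mathrm{FDR}_G(\delta)\le\pi_0\alpha\},$$
where $\delta$ ranges over all decision functions, including those that depend on $G$.

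**Theorem 3.** *In the two-sided normal model, for each $\alpha\in(0,1)$ there is an $M_*$ for which the following statements hold.*

(a) *For every $M\ge3$ and every $\mu\in\mathbb R^M$,*
$$\mathrm{FDR}(\delta^*)\le\mathrm{FDR}(\delta^{BH}),\qquad\mathrm{MDR}(\delta^*)\le\mathrm{MDR}(\delta^{BH}).$$
*The first inequality is strict if $M_0\ge1$, and the second is strict if $M_1\ge1$.*

(b) *For every prior $G$ with $0<\pi_0<1$,*
$$\mathrm{MDR}_G(\delta^*)-\mathrm{MDR}^{\rm opt}_M(G)\to0\qquad\text{as }M\to\infty.$$

**Proof of (a):** For $M<M_*$ this is Lemma 4. All requirements below that $M$ be large are uniform in $\mu$, and they determine $M_*$. In particular we take $x_M<\min\{1,c_M/2\}$; note that $c_M$ does not depend on $M$. Then neither $\delta^\circ$ nor $\delta^*$ rejects an observation in $W$.

Let $G_\mu$ be the empirical distribution of the means. Let $\mathcal E$ be the event that, for every union $B$ of at most three intervals,
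$$|\hat F(B)-F_{G_\mu}(B)|\le\eta,\qquad\big|M^{-1}\#\{j:\mu_j\ne0,\ X_j\in B\}-H_{G_\mu}(B)\big|\le\eta.$$
Let $\mathcal E_m\subset\mathcal E$ be the event that this remains true whatever value is substituted for $X_m$. It depends only on $X_{-m}=(X_j)_{j\ne m}$. Apply Hoeffding's inequality at $O(1/\eta)$ quantiles of each of the two measures. Since $M\eta^2=M^{3/4}$, for large $M$ we obtain
$$P(\mathcal E_m^c)\le\exp(-M^{2/3}).\tag{12}$$
On $\mathcal E$ we have $G_\mu\in\mathcal C$. Let $\mathcal S$ be the event that Algorithm 1 reaches its second step.

*Comparison of FDR with $\delta^\circ$.* Fix a null index $m$ and condition on $X_{-m}$. Only values $X_m\notin W$ contribute to $u_m$. For these values, the occurrence of $\mathcal S$ and the chosen plan depend only on $X_{-m}$. Call the resulting event $\mathcal S_m$. Off $\mathcal S_m$, the two rules have the same conditional expectation of $u_m$.

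On $\mathcal S_m\cap\mathcal E_m$, region $B$ leads to at least $M(F_{G_\mu}(B)-\eta)$ rejections, and $\hat k\le Me_{G_\mu}$. So $m$ is rejected only if $X_m\in B$ or $p_m\le e_{G_\mu}$. By (10),
$$E[u_m(\delta^*)\mid X_{-m}]\le\frac{\alpha-\eta}M\le\Big(1-\frac1M\Big)\frac\alpha M\le E[u_m(\delta^\circ)\mid X_{-m}].$$
The last inequality uses (1) and the definition of $\delta^\circ$. Hence
$$\mathrm{FDR}(\delta^*)-\mathrm{FDR}(\delta^\circ)\le\sum_{\mu_m=0}P(\mathcal S_m\cap\mathcal E_m^c).\tag{13}$$

*Comparison of TD with $\delta^\circ$.* The BH threshold $t=\alpha R/M$ satisfies $t=\alpha\hat F(B_t)$. So $t\le t_{G_\mu}(\eta)$ on $\mathcal E$. The rule $\delta^\circ$ changes at most three BH decisions. On $\mathcal E$ it therefore makes at most $M\{H_{G_\mu}(B_{t_{G_\mu}(\eta)})+2\eta\}$ true discoveries.

By (11), on $\mathcal S\cap\mathcal E$ the rule $\delta^*$ makes at least this many, on average over $B$. Hence
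$$\mathrm{TD}(\delta^\circ)-\mathrm{TD}(\delta^*)\le\sum_{\mu_m\ne0}P(\mathcal S\cap\mathcal E^c\cap\{|X_m|<c_{\hat k}\}).\tag{14}$$

It remains to show that the right sides of (13) and (14) are at most half the margins in Lemma 4. Let $\nu$ be the third smallest of the $|\mu_m|$. If $\mu\ne0$, let $\mu_*$ be the smallest nonzero $|\mu_m|$. If $\mu=0$, only (13) is relevant.

*Case 1: $\nu>10L$.* Each of $\mathcal S$ and $\mathcal S_m$ requires at least eight observations with $|\mu_j|\ge\nu$ to fall in $W$. Both right sides are thus at most $M^9e^{-4(\nu-1)^2}$. Take $T$ to index the three smallest $|\mu_m|$. The margins are then at least $M^{-C}e^{-3\nu^2/2}$, which suffices for large $M$.

*Case 2: $\nu\le10L$.* By (12), both right sides are at most $M\exp(-M^{2/3})$. The margin (8) is at least $M^{-C}\exp(-150\sqrt M)$, which settles the FDR. If $\mu_*\le10L$, some triple containing a non-null has all $|\mu_m|\le10L$, and the same bound settles TD.

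*Case 3: TD when $\nu\le10L<\mu_*$.* Here at least three means are zero. Let $T$ consist of two nulls and an index attaining $\mu_*$. Let $R'$ be the number of BH rejections after the $p$-values of these two nulls and of all non-nulls are set to zero. Then $K_T\le R'$, and (1) gives $E[(M_1+2)/R']\ge1-\alpha$. With $k_0=\min\{M,\Gamma(M_1+2)\}$, it follows that
$$P(K_T\le k_0)\ge1-\alpha-1/\Gamma\ge(1-\alpha)/2.$$
So the margin (9) is at least $M^{-C}\ell_{\mu_*}(c_{k_0})$.

We have $\hat k\ge k_0$ unless two non-null observations lie in $[-L,L]$. That exception has probability at most
$$M^2e^{-(\mu_*-L)^2}\le M^2e^{-0.81\mu_*^2}\le M^2e^{-31\sqrt M}\ell_{\mu_*}(c_{k_0}).$$
For a non-null $m$, the probability $P(|X_m|<c_{k_0})$ decreases in $|\mu_m|$, so it is at most $\ell_{\mu_*}(c_{k_0})$. Also $\mathcal E^c\subset\mathcal E_m^c$, and $\mathcal E_m$ is independent of $X_m$. The right side of (14) is therefore at most
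$$\big(Me^{-M^{2/3}}+M^3e^{-31\sqrt M}\big)\ell_{\mu_*}(c_{k_0}).$$
For large $M$ this is less than half the margin. $\square$

**Proof of (b):** Let $f$ be the density of $F_G$. The ratio $f/\varphi$ is strictly convex and unbounded. For $s\in[0,1]$, let $A_s$ be its upper level set with $F_G(A_s)=s$. The complement of $A_s$ is an interval. Define
$$q(s)=\Phi(A_s)/s,\qquad q(0)=0,\qquad\psi(s)=H_G(A_s)=s(1-\pi_0q(s)).$$
Both functions are continuous and nondecreasing on $[0,1]$, and $q(1)=1$. Put
$$\Psi=\max\Big\{\int\psi\,d\lambda:\ \lambda\text{ a probability measure on }[0,1],\ \int q\,d\lambda\le\alpha\Big\}.$$
Since $M_1/M\to1-\pi_0$, we have $\mathrm{MDR}_G=1-\mathrm{TD}_G/(M(1-\pi_0))+o(1)$, uniformly over decision functions. By (a), $\delta^*$ meets the FDR constraint. It thus suffices to show that $\Psi$ bounds the limit of $\mathrm{TD}_G/M$ under the constraint, and that $\delta^*$ attains it.

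*Upper bound.* This is the convexification bound of Nie and Wu (2023), and we recall the argument. The posterior null probabilities are $\pi_0\varphi(X_m)/f(X_m)$. The sum of the $\lfloor sM\rfloor$ smallest, divided by $M$, converges almost surely to $\pi_0sq(s)$, uniformly in $s$.

An action with $sM$ rejections therefore has at most $M(\psi(s)+o(1))$ posterior expected true discoveries. Its posterior expected false discovery proportion is at least $\pi_0q(s)-o(1)$. The last bound is uniform in $s$ because $q(0+)=0$. Taking weak limits of the law of $s$ shows that $\limsup\mathrm{TD}_G/M\le\Psi$ under the constraint.

*Attainment.* Put
$$t_0=t_G(0),\qquad s_0=F_G(B_{t_0})=t_0/\alpha,\qquad\Psi_0=H_G(B_{t_0})=s_0(1-\pi_0\alpha).$$
The function $t\mapsto F_G(B_t)$ is strictly concave, so $t<\alpha F_G(B_t)$ for $0<t<t_0$. For each such $t$, BH rejects all observations in $B_t$ with probability tending to one. Hence $\liminf\mathrm{TD}_G(\delta^{BH})/M\ge\Psi_0$. If $\Psi\le\Psi_0$, part (a) finishes the proof.

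Suppose $\Psi>\Psi_0$. By moving mass to $s=1$, choose a maximizing $\lambda$ with $\int q\,d\lambda=\alpha$. Chebyshev's inequality for two nondecreasing functions, followed by Jensen's inequality, gives
$$\int s\,d\lambda=\int\frac{\psi}{1-\pi_0q}\,d\lambda\ge\frac{\Psi}{1-\pi_0\alpha}>s_0.$$
Given $\varepsilon>0$, we can therefore perturb $\lambda$ to a finitely supported $\lambda'$ on $(0,1]$ such that
$$\int q\,d\lambda'<\alpha,\qquad\int s\,d\lambda'>s_0,\qquad\int\psi\,d\lambda'>\max\{\Psi_0,\Psi-\varepsilon\}.\tag{15}$$
Consider the plan that uses the region $A_s\setminus W$ with $s\sim\lambda'$.

With probability tending to one, $\mathcal E$ holds and $W$ contains at least ten observations. Since $G_\mu\to G$ and the diameter of $\mathcal C$ tends to zero, the whole of $\mathcal C$ converges to $G$ in probability.

Take any sequence of probability measures $G'=G'_M$ converging to $G$ vaguely, hence weakly. Then $F_{G'}\to F_G$ in total variation. It follows that $e_{G'}\to0$ and $\limsup t_{G'}(\eta)\le t_0$. Moreover $\pi'=G'(\{0\})$ satisfies $\limsup\pi'\le\pi_0$.

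Since $W$ shrinks to a point, the first inequality of (15) gives (10) for large $M$. The left side of (11) minus its right side is at least
$$\int\big(s-\pi'\Phi(A_s)\big)\,d\lambda'-(s_0-\pi't_0)-o(1).$$
The leading expression is affine in $\pi'$. By (15) it is positive at $\pi'=0$ and at $\pi'=\pi_0$. So (11) also holds for large $M$.

With probability tending to one, this plan is therefore certified and has value at least $\Psi-\varepsilon-o(1)$. The chosen plan has at least this value, up to $1/M$. On $\mathcal E$ we have $G_\mu\in\mathcal C$, so the chosen plan yields on average at least $M(\Psi-\varepsilon-o(1))$ true discoveries. Let $\varepsilon\downarrow0$. $\square$

By part (a), $\delta^*$ has strictly smaller risk $C_0\,\mathrm{FDR}+C_1\,\mathrm{MDR}$ than BH at every $\mu$, simultaneously for all costs $C_0,C_1>0$. In the two-sided normal model with $M\ge3$, BH is therefore not a BMDF for this loss under any prior or any positive costs.

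## 5. Dependent Data Structure

Wu and Peña (2011) keep the null statistics independent and let the non-null statistics share a frailty $Z$. Since our inequalities hold at every independent distribution in the model, they can be integrated over $Z$. Theorem 1 thus remains valid whenever, given $Z$, the statistics are independent and satisfy Condition (A). The rule does not need to know the law of $Z$.

An example is exponential lifetimes with conditional hazards $Z\lambda_m<\lambda_0$, which have an Archimedean survival copula. An unbounded frailty, which can push a non-null hazard above $\lambda_0$, is not covered.

Theorem 3(a) likewise extends to two-sided normal tests whose non-null means have any joint distribution, independent of the noise. If the means are i.i.d. from $G_Z$ given $Z$, with $0<G_Z(\{0\})<1$, then Theorem 3(b) holds conditionally on $Z$.

## 6. Illustration

Take two-sided normal tests with $\alpha=0.1$. Let $80\%$ of the means equal $0$ and $20\%$ equal $2$, in the sense of an i.i.d. prior. BH has FDR equal to $0.08$.

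A fixed rejection region has this limiting FDR when its power is $46$ times its size. BH settles on the symmetric region with this property (Genovese and Wasserman 2002). That region is approximately $|x|\ge2.86$, with power $0.195$. The half-line with the same property is approximately $x\ge2.45$, with power $0.325$.

By Theorem 3(b), the limiting power of $\delta^*$ is at least that of the half-line, about two-thirds more than the power of BH. Gains of this kind from asymmetry were identified by Sun and Cai (2007). Theorem 3(a) shows that they can be obtained without losing power or raising the FDR at any other mean vector, for any $M\ge3$.

## 7. Concluding Remarks

For two-sided normal means, empirical Bayes procedures and BH are not equivalent. From three hypotheses onward, one empirical Bayes rule dominates BH in FDR and power, and its advantage can persist as $M\to\infty$. Proposition 1 shows that such a rule must use more about the model than monotone likelihood ratios.

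The rules constructed here establish existence and are not proposed for routine use. The gain of $\delta^\circ$ is numerically very small, and $\delta^\circ$ is not monotone in the $p$-values. The threshold $M_*$ is not explicit, and we make no claim of computational efficiency. Like the optimal rules of Nie and Wu (2023), $\delta^*$ may randomize between regions, so its false discovery proportion need not concentrate.

A simple dominating rule, playing the part of the James–Stein estimator, would be of practical interest. We have also left open the admissibility of BH for composite one-sided nulls, and for the pair consisting of the FDR and the false nondiscovery rate.
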